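# Admissible weights for the multivariate weighted log-normal kernel density estimator

Claude

*Autonomous unpublished manuscript*

**Abstract**

We ask when the weight $\boldsymbol\nu$ of the $d$-variate weighted log-normal (LN) kernel estimator, $d\ge2$, can be improved without any knowledge of the density. The criterion is the asymptotic mean integrated squared error over smooth, rapidly decreasing densities. The competitors use bounded location-dependent weights, with the same smoothing parameters and kernel correlation $\rho$. For $\rho=0$, a constant weight is admissible if and only if $\min_j\nu_j\le-5/4$, and this condition is sufficient for every $\rho$. For $d=2$ it is also necessary when $\rho<0$. For $d=2$, $\rho>0$ and equal weights, the threshold moves to the zero of an explicit integral, strictly between $-5/4$ and $-1$. When $\rho>0$, no constant weight dominates another, so an improvement must depend on the location.

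*Keywords:* nonparametric density estimation; asymmetric kernel; admissibility; multivariate log-normal density

*MSC:* 62G07; 62G20; 62C15

## 1. Introduction

The leading bias of an asymmetric kernel estimator contains first derivatives of the density. Their coefficients can be changed by shifting the kernel, at no cost in the leading variance. In one dimension, some shifts are better than others whatever the density. Chen (2000) compared two gamma kernel estimators in this way; see also Igarashi and Kakizawa (2014). For the weighted LN kernel, Igarashi (2016a) showed that the weight $\nu=-5/4$ minimizes the asymptotic mean integrated squared error (AMISE) for every density satisfying a tail condition. Hoffmann and Jones (2015) derived the bias and variance for location-dependent shifts in one dimension.

For multivariate data, Bouezmarni and Rombouts (2010) used product kernels. Igarashi (2016b) introduced an LN kernel with a weight vector $\boldsymbol\nu$ and a correlation $\rho$. In the simulations of that paper, the best weight changed with the density, while the zero weight was always the worst. This suggests a question: which weights can be improved for all densities at once, and how does the answer depend on $\rho$?

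To our knowledge, this question has not been studied. Cline (1988) characterized admissible convolution kernels under the exact mean integrated squared error (MISE), and Ouimet (2026) studied minimax rates of the gamma kernel estimator. Neither compares weights. As in Brown's (1971) study of the normal mean, our problem leads to a differential inequality. Here it is a matrix inequality, singular on the boundary of the orthant.

Section 2 states the results, and Section 3 compares them with the simulations of Igarashi (2016b). Section 4 lists the cases left open. Proofs are in the Appendix.

## 2. Admissibility of the weight

Let $d\ge2$. Let $\mathcal F$ be the class of $C^2$ densities on $[0,\infty)^d$ whose derivatives of order $0,1,2$ are $O(|\mathbf x|^{-k})$ at infinity for every $k$. We assume the following.

- A1. $\mathbf X_1,\dots,\mathbf X_n$ are independent with density $f\in\mathcal F$.
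- A2. $b_j=c_jb$, where $c_j>0$ is fixed and $b\to0$. The matrix $R$ has unit diagonal and off-diagonal entries $\rho\in(-1/(d-1),1)$.
- A3. The weight function $\boldsymbol\nu:[0,\infty)^d\to\mathbb R^d$ is bounded and measurable, and does not depend on $n$, $f$ or the data.

Put $\sigma_j=\log\{1+b_j/(x_j+b_j)\}$. Let $K_{\mathbf x}$ be the density of the vector $\mathbf Y$ with components
$$Y_j=(x_j+b_j)\exp\{\nu_j(\mathbf x)\sigma_j+\sigma_j^{1/2}\xi_j\},\qquad \boldsymbol\xi\sim N(\mathbf 0,R).$$
We study $\hat f_{\boldsymbol\nu}(\mathbf x)=n^{-1}\sum_iK_{\mathbf x}(\mathbf X_i)$. For constant $\boldsymbol\nu$, this is the estimator of Igarashi (2016b). The MISE expansion in that paper extends to weight functions.

**Theorem 1** *Under A1–A3,*
$$MISE[\hat f_{\boldsymbol\nu}]=b^2I_{\boldsymbol\nu}(f)+\frac{n^{-1}b^{-d/2}}{(4\pi)^{d/2}|R|^{1/2}}\int\frac{f(\mathbf x)\,d\mathbf x}{\prod_j(c_jx_j)^{1/2}}+o(b^2+n^{-1}b^{-d/2}),$$
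*where, with subscripts on $f$ denoting partial derivatives,*
$$I_{\boldsymbol\nu}(f)=\int\Big[\sum_jc_j\Big\{\nu_j(\mathbf x)+\frac32\Big\}f_j+\frac12\sum_{j,k}R_{jk}(c_jc_kx_jx_k)^{1/2}f_{jk}\Big]^2d\mathbf x.$$

Fix $\rho$ and the $c_j$. We say that $\tilde{\boldsymbol\nu}$ *dominates* $\boldsymbol\nu$ if $I_{\tilde{\boldsymbol\nu}}(f)\le I_{\boldsymbol\nu}(f)$ for all $f\in\mathcal F$, with strict inequality for some $f$. It dominates *strictly* if the inequality is strict for every $f$. A weight is *admissible* if no weight function satisfying A3 dominates it. The variance term does not involve the weight, so domination orders the AMISEs both at a common $b$ and at their respective optimal values of $b$.

**Theorem 2** *For every $d\ge2$ and every $\rho$, a constant weight with $\min_j\nu_j\le-5/4$ is admissible.*

A single coordinate therefore rules out improvement by changing any of the weights, anywhere in the orthant. The converse holds for product kernels and for kernels close to them.

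**Theorem 3** *Let $\boldsymbol\nu$ be constant with $\min_j\nu_j>-5/4$. There is $\rho_0=\rho_0(d,\boldsymbol\nu)>0$ such that $\boldsymbol\nu$ is strictly dominated whenever $|\rho|<\rho_0$. In particular, for $\rho=0$, a constant weight is admissible if and only if $\min_j\nu_j\le-5/4$.*

In the bivariate case, the two signs of $\rho$ behave differently.

**Theorem 4** *Let $d=2$ and let $\boldsymbol\nu$ be constant.*

*(i) If $\rho\le0$, then $\boldsymbol\nu$ is admissible if and only if $\min(\nu_1,\nu_2)\le-5/4$.*

*(ii) If $\rho>0$, the equation*
$$\int_0^{\arccos(-\rho)}(\rho+\cos\chi)^{4\nu+4}\cos\chi\,d\chi=0\tag{1}$$
*has a unique root $\nu^*(\rho)$ in $(-5/4,\infty)$. The weight $(\nu,\nu)$ is admissible if and only if $\nu\le\nu^*(\rho)$. Moreover, $\nu^*(\rho)<-1$, $\nu^*(0+)=-5/4$ and $\nu^*(1-)=-1$.*

*(iii) For every $\rho$ and every $\nu>-1$, the weight $(\nu,\nu)$ is strictly dominated by $(\tilde\nu,\tilde\nu)$, where*
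$$\tilde\nu(\mathbf x)=-1+(\nu+1)\frac{(y_1^{1/2}-y_2^{1/2})^2}{y_1+y_2-2\rho(y_1y_2)^{1/2}},\qquad y_j=x_j/c_j.\tag{2}$$

The last theorem shows when dependence on the location is indispensable.

**Theorem 5** *(i) If $\rho=0$, a constant weight $\boldsymbol\nu$ is dominated by another constant weight if and only if*
$$\sum_{j=1}^d\max(-1-\nu_j,0)<\frac14 .$$
*(ii) If $\rho>0$, or if $\rho<0$ and $d\ge3$, no constant weight dominates another.*

For a product kernel with a common weight $\nu$, there are thus three regimes. The weight is admissible if $\nu\le-5/4$. It is dominated, but only by non-constant weights, if $-5/4<\nu\le-1-1/(4d)$. It is dominated by a constant weight if $\nu>-1-1/(4d)$.

## 3. Comparison with simulation results

Let $\rho=0$. By formula (A.9) below, a common weight $\nu$ is dominated by a smaller common weight $\tilde\nu$ exactly when
$$\nu+\tilde\nu\ge-2-\frac1{2d}.\tag{3}$$
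Igarashi (2016b) noted that $\nu=-1/2$ reproduces the AMISE of the product gamma kernel estimator. By (3), the weight $-1-1/(4d)$ dominates this choice in every dimension.

The bivariate simulations of that paper use the common weights $0,-1/2,-5/4,-3/2$. By (3), the first is dominated by the other three, and the second by the last two. By Theorem 2, the last two are both admissible. The $\rho=0$ columns of its Tables 1–3 show this pattern. The weights $0$ and $-1/2$ are always the worst and second worst, whereas $-5/4$ is best for two densities and $-3/2$ for the third.

For $\rho>0$, Theorem 5 shows that no AMISE ranking of these four weights holds for all densities. Nevertheless, (2) improves on $0$ and on $-1/2$ for every $f\in\mathcal F$.

## 4. Conclusion

We have characterized the admissible constant weights for product kernels in every dimension $d\ge2$ and for bivariate kernels with $\rho<0$. For bivariate kernels with $\rho>0$, we have characterized the admissible equal weights. The proofs locate the threshold $-5/4$ at a face of the orthant, and the threshold $\nu^*(\rho)$ at its corner.

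When $\min_j\nu_j>-5/4$, two cases remain open outside the range of Theorem 3: $d\ge3$ with $\rho\ne0$, and $d=2$ with $\rho>0$ and $\nu_1\ne\nu_2$. All comparisons concern the AMISE, and no finite-sample domination is claimed.

## Appendix. Proofs of Theorems 1–5

For Theorems 2–5, rescaling the $x_j$ allows us to take $c_j=1$. Let $\boldsymbol\nu$ be constant, and put
$$u_j=2x_j^{1/2},\quad u_*=\min_ju_j,\quad w=\prod_ju_j,\quad\alpha_j=2\nu_j+\frac52,\quad m_j=\frac{\alpha_j}{u_j}.$$
Write $\Omega=(0,\infty)^d$ and $\iota=(1,\dots,1)$. Derivatives refer to $u$ unless stated otherwise. The letters $c,C$ denote positive constants, and $\asymp$ denotes two-sided bounds with such constants.

The bias operator in Theorem 1 becomes
$$L=\frac12\sum_{j,k}R_{jk}\partial_j\partial_k+m\cdot\nabla .$$
We represent a competitor $\boldsymbol\nu+\delta$ by the vector field $V_j=-2\delta_jw/u_j$. Then A3 means $|V_j|\le Cw/u_j$, and
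$$\Delta(S):=2^d\{I_{\boldsymbol\nu+\delta}(S)-I_{\boldsymbol\nu}(S)\}=\int_\Omega\Big\{\frac{(V\cdot\nabla S)^2}{w}-2(V\cdot\nabla S)LS\Big\}du .$$
Let $DV=(\partial_kV_j)_{j,k}$, and define
$$H^0_V(p)=\tfrac12(\operatorname{div}V)\,p\cdot Rp-p\cdot(DV)Rp+2(V\cdot p)(m\cdot p),\qquad H_V(p)=H_V^0(p)-\frac{(V\cdot p)^2}{w}.$$
With $q=\nabla S$, differentiation gives the Rellich-type identity
$$\frac{(V\cdot q)^2}{w}-2(V\cdot q)LS=\operatorname{div}\{\tfrac12(q\cdot Rq)V-(V\cdot q)Rq\}-H_V(q).\tag{A.1}$$
Let $\mathcal D$ consist of the restrictions to $[0,\infty)^d$ of real $C_c^\infty(\mathbb R^d)$ functions of $\mathbf x$.

**Lemma A.1** *If $\Delta\le0$ on $\mathcal F$, then $\Delta\le0$ on $\mathcal D$, and $H_V(p)$ is a non-negative distribution on $\Omega$ for each $p\in\mathbb R^d$.*

**Proof** Given $S\in\mathcal D$, take $0\le\varphi\in\mathcal D$ equal to one near the support of $S$. The four functions $\varphi(1\pm\cos NS)$ and $\varphi(1\pm\sin NS)$ are non-negative multiples of members of $\mathcal F$. Their values of $\Delta$ sum to $6\Delta(\varphi)+2N^2\Delta(S)$. Letting $N\to\infty$ gives $\Delta(S)\le0$.

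Next let $\varphi\in C_c^\infty(\Omega)$. Apply (A.1), in the sense of distributions, to $\varphi\cos(Np\cdot u)$ and $\varphi\sin(Np\cdot u)$. Adding and letting $N\to\infty$ gives $\langle H_V(p),\varphi^2\rangle\ge0$. Mollifiers can be chosen to be squares, so $H_V(p)\ge0$. $\square$

**Lemma A.2** *Let $V\in C^1(\Omega)$ satisfy $|V_j|\le Cw/u_j$, and let $V\to0$ when one coordinate tends to zero with the others fixed.*

*(i) If $H_V$ is positive definite everywhere, then $\Delta(f)<0$ for every $f\in\mathcal F$.*

*(ii) If $V$ has no zero and $H_V^0(p)\ge c|V||p|^2/u_*$, then (i) applies to $\varepsilon V$ for small $\varepsilon>0$.*

**Proof** Integrate (A.1), with $S=f$, over $[\eta,1/\eta]^d$. The flux through the outer faces tends to zero because $f$ decreases rapidly. Since $\partial_kf=O(u_k)$, the quantity $V\cdot\nabla f$ is $w$ times a rapidly decreasing function. Also, $V_j\to0$ on the face $u_j=\eta$. Dominated convergence shows that the inner fluxes tend to zero. Hence $\Delta(f)=-\int H_V(\nabla f)\,du<0$.

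Part (ii) follows from $|V|^2/w\le C|V|/u_*$. $\square$

The next lemma is a Holmgren-type result for a Fuchsian operator (cf. Baouendi and Goulaouic (1973)). We prove it directly, with the standard cut-off functions obtained by repeated convolution (see Hörmander (1983)). Write $u=(y,v)$ with $y=u_1$, and let $O=(1,2)^{d-1}$.

**Lemma A.3** *Let $\alpha_1\le0$. Let $G$ be smooth on $(0,y_0)\times O$, with $\int G^2y^{-1}du<\infty$. Suppose that $\int G\,L\{\psi(y)\varphi(v)\}du=0$ whenever $\varphi\in C_c^\infty(O)$ and $\psi$ is smooth, constant near $0$ and zero near $y_0$. Then $G$ vanishes on a non-empty open set.*

**Proof** Write $2L=\partial_y^2+2\alpha_1y^{-1}\partial_y+2P\partial_y+Q$. The operators $P$ and $Q$ act on $v$, have orders at most one and two, and have coefficients analytic near $\bar O$.

Put $G_\varphi(y)=\int G\varphi\,dv$ and $Jg(y)=\int_0^yg$. Since $\psi'$ is an arbitrary test function on $(0,y_0)$, the hypothesis gives
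$$(y^{-2\alpha_1}G_\varphi)'=y^{-2\alpha_1}(2G_{P\varphi}-JG_{Q\varphi}).$$
The right side is integrable at zero, so $y^{-2\alpha_1}G_\varphi$ has a limit there. The limit is zero, because $\alpha_1\le0$ and $\int G_\varphi^2y^{-1}dy<\infty$. Integrating, and using $(s/y)^{-2\alpha_1}\le1$ for $s\le y$, we get
$$|G_\varphi|\le2J|G_{P\varphi}|+J^2|G_{Q\varphi}|.$$
Iterate each term until the power $k$ of $J$ first reaches $N$ or $N+1$. There are at most $2^N$ terms, with coefficients at most $2^N$. Therefore
$$|G_\varphi(y)|\le4^N\|G\|_1\max_{k\in\{N,N+1\}}\max_W\frac{y^{k-1}}{(k-1)!}\|W\varphi\|_\infty,\tag{A.2}$$
where $W$ ranges over products of $P$ and $Q$ of total order $k$, counting $P$ as one and $Q$ as two.

Let $E$ be a box inside a fixed smaller cube concentric with $O$. Let $\varphi_N$ be the convolution of $1_E$ with $N+1$ copies of an even mollifier of radius $\varepsilon/(N+1)$, where $\varepsilon$ is small and fixed. Then $\varphi_N\to1_E$ almost everywhere by the law of large numbers. Also, $|\partial^\kappa\varphi_N|\le(AN)^{|\kappa|}$ for $|\kappa|\le N+1$, with $A$ independent of $N$ and $E$.

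Each coefficient $g$ of $P$ or $Q$ satisfies $|\partial^\lambda g|\le M^{|\lambda|+1}\lambda!$ for some $M$, and we may take $A\ge4M$. By the Leibniz rule, multiplication by $g$ enlarges such derivative bounds by a factor of at most
$$M\sum_\lambda\{M(N+1)/(AN)\}^{|\lambda|}\le2^dM.$$
Hence $\|W\varphi_N\|_\infty\le(CN)^k$. By (A.2), $G_{\varphi_N}(y)\to0$ for $y<y_1$, where $y_1>0$ does not depend on $E$. Thus $\int_EG(y,v)dv=0$ for all such $y$ and $E$. $\square$

For the next lemma, let $\rho=0$ and $\alpha_*=\min_j\alpha_j>0$. Put $r=|u|$ and $A=\sum_j\alpha_j$. For a vector field $Z$, define
$$t[Z]=\tfrac12\operatorname{div}Z+m\cdot Z-\max_{|p|\le1}p\cdot(DZ)p.$$
For non-negative functions $g_i$, the product rule gives
$$t\Big[\sum_ig_iZ^i\Big]\ge\sum_ig_it[Z^i]-2\sum_i|\nabla g_i||Z^i|.\tag{A.3}$$
Call a smooth field on $\Omega$ *good* if $t[Z]\ge c|Z|/u_*$ and $|DZ|\le C|Z|/u_*$. Dilations preserve these inequalities and their constants.

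**Lemma A.4** *(a) For $d\ge1$, there is a good field with $Z_j\asymp\prod_{k\ne j}\min(1,u_k)$ and $Z=\iota$ on $\{u_*\ge1\}$.*

*(b) For $d\ge3$, there is a good field with $Z_j\asymp r^{-2A}w/u_j$.*

**Proof** For $d=1$, take $Z=1$. Let $d\ge2$ and assume (a) in dimension $d-1$. We repeatedly use the fact that a cut-off $\vartheta(s)$ can have $s|\vartheta'(s)|$ arbitrarily small, provided it varies over a long enough interval of $\log s$.

*Step 1: the interior.* Suppose that a smooth function $\Theta(r)>0$ and a smooth field $X$ satisfy
$$r|\Theta'|\le C\Theta,\quad0\le X_j\le C\Theta,\quad r|DX|\le C\Theta,\quad t[X]\ge c\Theta/r.\tag{A.4}$$
By (A.3), $t[\Theta\iota]\ge\Theta(\alpha_*/u_*-C/r)$. Fix $\eta>0$ so that this is at least $\alpha_*\Theta/(2u_*)$ when $u_*\le\eta r$.

Let $g=\prod_j\vartheta(u_j/r)$, where $\vartheta$ is non-decreasing, vanishes near zero, equals one on $[\eta,\infty)$, and satisfies $s\vartheta'\le\varepsilon'$. Put
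$$Y=gX+(1+\varepsilon-g)\Theta\iota.$$
On $\{u_*\ge\eta r\}$, we have $t[Y]\ge(c-C\varepsilon)\Theta/r$. Elsewhere, $t[Y]\ge(\varepsilon\alpha_*/2-C\varepsilon')\Theta/u_*$. Choose $\varepsilon$ small, and then $\varepsilon'$ small. Then $Y$ is good, $Y_j\asymp\Theta$, and $Y=(1+\varepsilon)\Theta\iota$ when $u_*/r$ is small.

*Step 2: the boundary.* For each $k$, define a field $E^k$ depending only on $(u_j)_{j\ne k}$. Its components $j\ne k$ form the field in (a) for the exponents $(\alpha_j)_{j\ne k}$. Its $k$th component is $\prod_{j\ne k}\vartheta_1(u_j)$. Here $\vartheta_1(s)=\varepsilon''s$ for $s\le1$, $0\le s\vartheta_1'\le2\varepsilon''$, and $\vartheta_1=1$ for large $s$.

The $k$th component contributes non-negatively to $m\cdot E^k$, and its gradient is at most $C\varepsilon''|E^k|/\min_{j\ne k}u_j$. For small $\varepsilon''$, therefore, $E^k$ satisfies the inequalities of a good field with $\min_{j\ne k}u_j$ in place of $u_*$. After a dilation, $E^k=\iota$ when $\min_{j\ne k}u_j\ge1$.

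Take a smooth partition of unity $g_{ik}$, $i\in\mathbb Z$, $1\le k\le d$, with $\sum|\nabla g_{ik}|\le C/r$ and with $g_{ik}$ supported in
$$\{2^{i-1}\le r\le2^{i+1},\ u_k\ge r/(2\sqrt d)\}.$$
Let $\lambda(r)$ be either $r$ or $\min(r,1)$. For small $\ell>0$, put
$$B(u)=\sum_{i,k}g_{ik}(u)\,E^k\big(u/\{\ell\lambda(2^i)\}\big).$$
On the support of $g_{ik}$, we have $\min_{j\ne k}u_j\asymp u_*$. There the $j$th component of the dilated $E^k$ is comparable to $\prod_{l\ne j}\min[1,u_l/\{\ell\lambda(r)\}]$, uniformly in $i,k,\ell$. Hence (A.3) gives
$$t[\Theta B]\ge\Theta|B|(c/u_*-C/r),$$
with constants independent of $\ell$. Moreover, $B=\iota$ when $u_*\ge2\ell\lambda(r)$.

Fix $\ell$ small. Set $Z=\Theta B$ on $\{u_*<3\ell r\}$ and $Z=Y/(1+\varepsilon)$ on $\{u_*>2\ell r\}$. The definitions agree on the overlap. The field $Z$ is good, and
$$Z_j\asymp\Theta(r)\prod_{l\ne j}\min\{1,u_l/\lambda(r)\}.\tag{A.5}$$

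*Step 3: the choice of $X$.* With $\gamma=r\Theta'/\Theta$, direct calculation gives
$$t[\Theta u/r]=(\Theta/r)\{(d-1+\gamma)/2+A-\max(1,\gamma)\}.$$
For (b), take $\Theta=r^{d-1-2A}$, $X=\Theta u/r$ and $\lambda=r$. The expression in braces equals $\min(d-2,2A)>0$, and (A.5) is the required bound.

For (a), take $\lambda=\min(r,1)$. Choose $\Theta\asymp\lambda^{d-1}$ with $0\le\gamma\le d-1$ and $\Theta=1$ for $r\ge1$. It suffices to find $X$ satisfying (A.4) and equal to $\iota$ for large $r$. Indeed, (A.5) then gives the required bound, $Z=\iota$ for large $u_*$, and a dilation finishes the proof.

If $d\ge3$, then $t[\Theta u/r]\ge A\Theta/r$ and $t[\iota]\ge A/r$. Start from $\Theta u/r$, and interpolate to $\iota$ in $\{r\ge1\}$ with a slowly varying cut-off. By (A.3), this preserves (A.4).

If $d=2$, put $\zeta=u_1+iu_2$ and $X_1+iX_2=\{\zeta^{-1}+(1+i)^{-1}\}^{-1}$. This field has positive components and modulus comparable to $\min(r,1)$. It is holomorphic, and its derivative $\{(1+i)/(\zeta+1+i)\}^2$ has positive real part. Thus $t[X]=m\cdot X\ge c\Theta/r$. At infinity, $X-\iota=O(r^{-1})$ and $DX=O(r^{-2})$. Cutting off $X-\iota$ in a distant dyadic annulus therefore preserves (A.4). $\square$

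We now introduce coordinates for $d=2$ and arbitrary $\rho$. Put $\omega=\arccos(-\rho)$ and
$$\zeta=(u_1+u_2e^{i\omega})/\sin\omega=re^{i\theta},\qquad\tau=\log r,\quad0<\theta<\omega.$$
Then $u_1=r\sin(\omega-\theta)$ and $u_2=r\sin\theta$. This linear map transforms $R$ into the identity. We use it to regard $V$ and $m$ as complex numbers. With $\tilde m=m-V/(2w)$, the quadratic form in the new coordinates is
$$H_V(p)=\operatorname{Re}(\bar V\tilde m)|p|^2+\operatorname{Re}\{(V\tilde m-V_{\bar\zeta})\bar p^{\,2}\}.\tag{A.6}$$
Define
$$a(\theta)=a_1+ia_2=\bar\zeta m=\frac{\alpha_1+\alpha_2+\alpha_2e^{i\omega}u_1/u_2+\alpha_1e^{-i\omega}u_2/u_1}{\sin^2\omega}.$$
If $V=\zeta e^{\psi+i\beta}$, the least eigenvalue of (A.6) is
$$\frac{|V|}{2r}\Big\{2\operatorname{Re}(e^{-i\beta}\tilde a)-\big|\psi_\tau-\beta_\theta+i(\psi_\theta+\beta_\tau)-2\tilde a\big|\Big\},\qquad\tilde a=a-\frac{r^2e^{\psi+i\beta}}{2w}.\tag{A.7}$$
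For $H_V^0$, replace $\tilde a$ by $a$.

**Lemma A.5** *Let $d=2$ and $\alpha_1,\alpha_2>0$. Suppose that $T\in C^1(0,\omega)$ satisfies*
$$-2a_1-2a_2T<T'<2a_2T-2a_1T^2,\tag{A.8}$$
*that $\theta(\omega-\theta)T'\to0$ at both ends, and that $T(0+)$ and $-T(\omega-)$ exist and belong to*
$$\mathcal J=\{s>0:s>-\cot\omega,\ s\cot\omega<1\}.$$
*Then some $V$ satisfies the hypotheses of Lemma A.2(ii) and $|DV|\le C|V|/u_*$. Such a function $T$ exists if $\rho\le0$.*

**Proof** As $\theta\to0$, we have $\theta a\to\alpha_2(\cot\omega+i)$. For $T$ in a compact subset of $\mathcal J$ and small $\theta$, the left side of (A.8) is therefore below $-c/\theta$, and the right side is above $c/\theta$.

The interval $\mathcal J$ contains $\tan(\omega/2)$. Using a cut-off that varies slowly in $\log\theta$, we can change $T$ so that it equals $\tan\{(\omega-\theta)/2\}$ near zero, while retaining (A.8). Symmetrically, we arrange that $T=-\tan(\theta/2)$ near $\omega$. Both gaps in (A.8) are then at least $c/\{\theta(\omega-\theta)\}$.

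Take $\beta=2\arctan T$ and $\psi=\psi(\theta)$ with $\psi'=2a_2$. By (A.7), the least eigenvalue of $H^0_V$ is $|V|/\{r(1+T^2)\}$ times the smaller gap. It is thus at least $c|V|/u_*$. Also, $|V|\asymp r\theta^{2\alpha_2}(\omega-\theta)^{2\alpha_1}$. In the $u$ coordinates, $V_1=0$ near $\theta=0$ and $V_2=0$ near $\theta=\omega$. Hence $|V_j|\le Cw/u_j$, and $V\to0$ at the faces. The bound on $DV$ follows from $|\psi'|+|\beta'|\le Cr/u_*$.

If $\rho\le0$, then $a_1\ge\alpha_1+\alpha_2$. The angle $\chi=\arg a=\arg m-\theta$ is smooth on $[0,\omega]$ and decreases from $\omega$ to $-\omega$, with $\chi'<0$. Take $T=\varepsilon\sin\chi$ with $\varepsilon$ small. Then $-C\varepsilon\le T'<0$, $a_2T\ge0$ and $a_2T\ge a_1T^2$, which give (A.8). The conditions at the ends also hold. $\square$

If $\alpha_1=\alpha_2=\kappa/2>0$, so that $\kappa=4\nu+5$, then
$$a=\frac{\kappa e^{i\chi}}{\rho+\cos\chi},\qquad\chi=\omega-2\theta,\qquad\frac{2w}{r^2}=\rho+\cos\chi .$$

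**Lemma A.6** *In this equal-weight case, let $\rho>0$. The function*
$$\Lambda(k)=\int_0^\omega(\rho+\cos s)^{k-1}\cos s\,ds,\qquad k>0,$$
*has a unique zero $\kappa^*$. It lies in $(0,1)$, and tends to $0$ as $\rho\to0$ and to $1$ as $\rho\to1$. There is a function $T$ with $T(\omega/2)=0$ and $T(0+)=-T(\omega-)=-\cot\omega$ such that*
$$T'=-\frac{2\kappa^*}{\kappa}(a_1+a_2T)<0,\qquad a_2T\ge ka_1T^2\quad(0\le k\le1+\rho).$$

**Proof** The function $\rho^{-k}\Lambda(k)$ is strictly increasing, because $\cos s\,\log(1+\rho^{-1}\cos s)>0$ almost everywhere. Also, $\Lambda(0+)=-\infty$ and $\Lambda(1)=\sin\omega>0$. This gives the unique zero.

Fix $k\in(0,1)$. As $\rho\to0$, $\Lambda(k)\to\int_0^{\pi/2}\cos^ks\,ds>0$. As $\rho\to1$, Fatou's lemma gives $\limsup\Lambda(k)\le\int_0^\pi(1+\cos s)^{k-1}\cos s\,ds<0$. The limits of $\kappa^*$ follow.

Set $T(\theta)=U(\omega-2\theta)$, where $U$ is the odd function
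$$U(\chi)=\frac{\kappa^*}{(\rho+\cos\chi)^{\kappa^*}}\int_0^\chi(\rho+\cos s)^{\kappa^*-1}\cos s\,ds .$$
It solves $U'=\kappa^*(\cos\chi+U\sin\chi)/(\rho+\cos\chi)$.

Let $0<\chi<\omega$. Since $\Lambda(\kappa^*)=0$, $U(\chi)$ is the mean of $-\cot s$ over $(\chi,\omega)$ with weight proportional to $(\rho+\cos s)^{\kappa^*-1}\sin s$. Hence $U>-\cot\chi$ and $U(\omega-)=-\cot\omega$. It follows that $U'>0$ and $U>0$.

The increasing function $\sin\chi/(\rho+\cos\chi)$ solves the same equation with $1$ in place of $\kappa^*$. By comparison, $U\le\sin\chi/(\rho+\cos\chi)$. Thus $(1+\rho)U\cos\chi\le\sin\chi$, which gives the last assertion. $\square$

**Proof of Theorem 1** Here derivatives refer to $\mathbf x$. We have $\sigma_j\asymp b_j/(x_j+b_j)$, and $\boldsymbol\nu$ is bounded. Hence, uniformly in $\mathbf x$ and for each $k\ge1$,
$$|E\mathbf Y-\mathbf x|\le Cb,\qquad E|\mathbf Y-\mathbf x|^{2k}\le C_kb^k(1+|\mathbf x|)^k .$$
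At each interior point, the LN moment formulas give
$$b^{-1}E[Y_j-x_j]\to c_j\{\nu_j(\mathbf x)+\tfrac32\},\qquad b^{-1}E[(Y_j-x_j)(Y_k-x_k)]\to R_{jk}(c_jc_kx_jx_k)^{1/2}.$$
Taylor's formula gives the pointwise limit of $b^{-1}\{Ef(\mathbf Y)-f(\mathbf x)\}$. Split the second-order remainder according to whether $|\mathbf Y-\mathbf x|\le(1+|\mathbf x|)/2$. The decay of the derivatives and the moment bounds then give $|Ef(\mathbf Y)-f(\mathbf x)|\le C_kb(1+|\mathbf x|)^{-k}$ for every $k$. Dominated convergence yields the bias term.

Let $\mu$ and $\Sigma$ be the mean and covariance of $\log\mathbf Y$. Then
$$\int K_{\mathbf x}^2f=\frac{\exp(-\iota\cdot\mu+\iota\cdot\Sigma\iota/4)}{(4\pi)^{d/2}|\Sigma|^{1/2}}Ef(\mathbf W),\qquad\log\mathbf W\sim N(\mu-\Sigma\iota/2,\Sigma/2).$$
After multiplication by $b^{d/2}$, the prefactor converges to $(4\pi)^{-d/2}|R|^{-1/2}\prod_j(c_jx_j)^{-1/2}$ and is at most $C\prod_jx_j^{-1/2}$. Also, $Ef(\mathbf W)\to f(\mathbf x)$. Since $EW_j^{-k}\le C_kx_j^{-k}$, we have $Ef(\mathbf W)\le C_k(1+|\mathbf x|)^{-k}$. Dominated convergence and $\int\{Ef(\mathbf Y)\}^2d\mathbf x=O(1)$ yield the variance term. $\square$

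**Proof of Theorem 2** We may assume $\alpha_1\le0$. Suppose that $\Delta\le0$ on $\mathcal F$. We show that $V=0$ almost everywhere. Lemma A.1 and the triangle inequality give
$$\|w^{-1}V\cdot\nabla S\|\le2\|LS\|,\qquad S\in\mathcal D,$$
in the norm of $L^2(w\,du)$.

Let $g$ be bounded, measurable and supported in a closed ball $B\subset\Omega$. The functional $LS\mapsto\int gV\cdot\nabla S\,du$ is well defined and bounded. By the Hahn–Banach and Riesz theorems, there is $G$ with $\int G^2w^{-1}du<\infty$ and
$$\int G\,LS\,du=\int gV\cdot\nabla S\,du,\qquad S\in\mathcal D .$$
In particular, $L^*G=0$ on $\Omega\setminus B$. Distributional solutions of a homogeneous elliptic equation with analytic coefficients are analytic (Hörmander (1983)). By Lemma A.3, $G$ vanishes on an open subset of $\Omega\setminus B$. Since $d\ge2$, this domain is connected, so $G=0$ throughout it.

Suppose that $LS=0$ near $B$. Multiplying $S$ by a cut-off equal to one near $B$ gives $\int gV\cdot\nabla S\,du=0$. As $g$ was arbitrary, $V\cdot\nabla S=0$ almost everywhere on $B$.

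At any point of $\Omega$, the Cauchy–Kovalevskaya theorem supplies $d$ local solutions of $LS=0$ with linearly independent gradients. Taking $B$ small and centered at that point gives $V=0$ almost everywhere on $B$. $\square$

**Proof of Theorem 3** First let $\rho=0$. For $d\ge3$, take $Z$ from Lemma A.4(b), and put $V=hZ$ with $h=\prod_ju_j^{2\alpha_j}$. Since $\nabla h=2hm$,
$$H_V^0(p)=h\{(\tfrac12\operatorname{div}Z+m\cdot Z)|p|^2-p\cdot(DZ)p\}\ge h\,t[Z]|p|^2\ge c|V||p|^2/u_* .$$
Also, $V_j\asymp(w/u_j)\prod_k(u_k/r)^{2\alpha_k}$. Thus Lemma A.2(ii) applies. For $d=2$, take $V$ from Lemma A.5.

In both cases, $|DV|\le C|V|/u_*$. Keep $V$ fixed and let $\rho$ vary. The form $H^0_V(p)$ changes by at most $C|\rho||V||p|^2/u_*$, so Lemma A.2(ii) still applies for small $|\rho|$. The last assertion follows by combining this with Theorem 2. $\square$

**Proof of Theorem 4** (i) This follows from Theorem 2 and Lemmas A.2 and A.5.

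(ii) Put $\nu^*=(\kappa^*-5)/4$, and let $T$ be as in Lemma A.6. That lemma gives the stated properties of $\nu^*$. The case $\kappa\le0$ is covered by Theorem 2.

If $\kappa>\kappa^*$, choose $1<k<\min(\kappa/\kappa^*,1+\rho)$. Then
$$kT'+2a_1+2a_2kT\ge2(1-k\kappa^*/\kappa)(a_1+a_2T)>0,\qquad kT'<0\le2a_2kT-2a_1k^2T^2 .$$
Moreover, $-k\cot\omega\in\mathcal J$, and the equation for $T$ gives $\theta(\omega-\theta)T'\to0$ at both ends. Lemma A.5 applies to $kT$, so the weight is strictly dominated.

Now let $0<\kappa\le\kappa^*$. Suppose that $\Delta\le0$ on $\mathcal F$ and that $V$ is not almost everywhere zero. We first show that $V$ has no zeros.

Lemma A.1 and (A.6), with $p^2=\pm1,\pm i$, show that $V_{\bar\zeta}$ is locally bounded. Varying $p$ then gives
$$|V_{\bar\zeta}-V\tilde m|\le\operatorname{Re}(\bar V\tilde m)\quad\text{almost everywhere.}$$
By elliptic regularity, $V\in W^{1,s}_{\rm loc}$ for every finite $s$, and we take its continuous version.

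We use the similarity principle (Vekua (1962)): if $|V_{\bar\zeta}|\le C|V|$ on a disc, then $V$ is a holomorphic function times a continuous non-vanishing function there. Hence any zero of $V$ is isolated and has positive winding number. However, $\operatorname{Re}(\bar Vm)\ge|V|^2/(2w)>0$ away from the zeros, and $m$ never vanishes. Every such winding number is therefore zero, so $V$ has no zeros.

We can now write $V=\zeta e^{\psi+i\beta}$ with $|\beta-\chi|<\pi/2$. By A3, $\psi\le C$. Put
$$z=\frac{r^2e^\psi}{2w}\ge\frac{e^\psi}2,\qquad F(\theta,\beta)=2a_1+2|a|\cos(\beta-\chi).$$
Non-negativity of (A.7) implies $z\le|a|$. Taking real and imaginary parts in it gives, almost everywhere,
$$\psi_\tau\le\beta_\theta+F(\theta,\beta)-2z(1+\cos\beta),\qquad|\psi_\theta+\beta_\tau|\le6|a| .$$
Integrate the second inequality over $0<\tau<1$. Since $\beta$ is bounded, $\int_0^1\psi\,d\tau$ has at most logarithmic singularities at $\theta=0,\omega$. As $\psi\le C$, it follows that $\psi(\tau_0,\cdot)$ is integrable for some $\tau_0$.

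Let $\beta_0=2\arctan T$. By Lemma A.6,
$$(1+T^2)|a|\cos(\beta_0-\chi)=(a_1+a_2T)+(a_2T-a_1T^2)>0.$$
Since $\beta_0=\chi=0$ at $\theta=\omega/2$, we have $|\beta_0-\chi|<\pi/2$ throughout. Also,
$$\beta_0'+F(\theta,\beta_0)=\frac{4(1-\kappa^*/\kappa)(a_1+a_2T)}{1+T^2}\le0 .$$

Let $g>0$ solve $g'=F_\beta(\theta,\beta_0)g$. As $\theta\to0$, we have $\beta_0\to2\omega-\pi$ and $\theta F_\beta(\theta,\beta_0)\to\kappa>0$. Hence $g(0+)=0$, and by symmetry $g(\omega-)=0$.

The function $F$ is concave in $\beta$ on $|\beta-\chi|\le\pi/2$. On the compact interval $M=\{\theta:|\chi|\le\pi/4\}$, we have $|\beta|\le3\pi/4$. Bounding $F$ by its tangent at $\beta_0$ therefore gives
$$g\psi_\tau\le\{g(\beta-\beta_0)\}_\theta-ce^\psi1_M .$$
Put $\Psi(\tau)=\int_0^\omega g\psi\,d\theta$. Integrate over $[\tau,\tau_0]\times[\eta,\omega-\eta]$ and let $\eta\to0$. The boundary terms in $\theta$ vanish, so
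$$\Psi(\tau)\ge\Psi(\tau_0)+c\int_\tau^{\tau_0}\!\!\int_Me^{\psi(s,\theta)}\,d\theta\,ds,\qquad\tau<\tau_0 .$$
In particular, $\Psi(\tau)\ge\Psi(\tau_0)$. Together with $\psi\le C$, this bounds $\int_M\psi\,d\theta$ from below, uniformly in $\tau<\tau_0$. By Jensen's inequality, $\int_Me^\psi d\theta$ is bounded away from zero. Thus $\Psi(\tau)\to\infty$ as $\tau\to-\infty$, contradicting $\psi\le C$. The weight is therefore admissible.

(iii) For the weight (2), $V=\zeta e^{\psi+i\beta}$ with
$$\beta=\chi,\qquad e^\psi=\frac{2(\nu+1)(\rho+\cos\chi)}{1+\rho}.$$
Put $k=\kappa-e^\psi\ge2\nu+3>1$. The expression in braces in (A.7) equals
$$\frac{2\{k-|\rho-(k-1)e^{i\chi}|\}}{\rho+\cos\chi}\ge\frac{2(1-|\rho|)}{\rho+\cos\chi}>0 .$$
The weight is bounded and $V$ vanishes at the faces, so Lemma A.2(i) applies. $\square$

**Proof of Theorem 5** Here derivatives refer to $\mathbf x$. Let $\delta$ be constant, and put $t_j=\nu_j+1$ and $\Gamma_{jk}=R_{jk}(x_jx_k)^{1/2}$. For $S$ in $\mathcal D$ or $\mathcal F$, integration by parts gives
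$$I_{\boldsymbol\nu+\delta}(S)-I_{\boldsymbol\nu}(S)=\int Q_{\mathbf x}(\nabla S)\,d\mathbf x+\frac12\sum_k\delta_k\int_{x_k=0}\nabla S\cdot\Gamma\nabla S,\tag{A.9}$$
where
$$Q_{\mathbf x}(p)=\frac12\sum_j\delta_jp_j^2+(\delta\cdot p)\{(2t+\delta)\cdot p\}-\frac\rho2\sum_kx_k^{-1/2}\Big(\sum_{j\ne k}\delta_jp_j\Big)\Big(\sum_{j\ne k}x_j^{1/2}p_j\Big).$$
If (A.9) is non-positive on $\mathcal F$, the oscillation argument of Lemma A.1 gives
$$\int\varphi^2Q_{\mathbf x}(p)\,d\mathbf x+\frac12\sum_k\delta_k\int_{x_k=0}\varphi^2\,p\cdot\Gamma p\le0,\qquad\varphi\in\mathcal D.$$
Taking $\varphi$ supported in the interior gives $Q_{\mathbf x}\le0$. Shrinking its support to the $k$th face gives $\delta_k\le0$. Conversely, these two conditions make (A.9) non-positive.

(i) Here $Q=Q_{\mathbf x}$ does not depend on $\mathbf x$. Let $e$ be the indicator vector of $\{j:t_j<0\}$, and put $s=-t\cdot e$.

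Suppose that $s\ge1/4$ and that $\boldsymbol\nu+\delta$ dominates $\boldsymbol\nu$. Then $\delta\cdot e\le0$ and
$$Q(e)=(\delta\cdot e)(\tfrac12-2s+\delta\cdot e)\le0,$$
which force $\delta\cdot e=0$. So $\delta_j=0$ whenever $t_j<0$, and $e$ lies in the kernel of the semidefinite form $Q$. Polarization gives $s\,\delta\cdot p=0$ for every $p$. Hence $\delta=0$, a contradiction.

Suppose that $s<1/4$, and put $\lambda_j=|t_j|+\eta$ with $\eta>0$. In the variables $\lambda_j^{1/2}p_j$, the form $\frac12\sum_j\lambda_jp_j^2+2(\lambda\cdot p)(t\cdot p)$ has least eigenvalue
$$\frac12+\sum_jt_j-\Big(\sum_j\lambda_j\Big)^{1/2}\Big(\sum_j\frac{t_j^2}{\lambda_j}\Big)^{1/2}.$$
This tends to $1/2-2s>0$ as $\eta\to0$. Choose $\eta$ small, and then $\varepsilon$ small. For $\delta=-\varepsilon\lambda$, the form $Q$ is negative definite, so $\boldsymbol\nu+\delta$ dominates $\boldsymbol\nu$.

(ii) Multiply $Q_{\mathbf x}(p)\le0$ by $x_k^{1/2}$ and let $x_k\to0$. We obtain
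$$\rho\Big(\sum_{j\ne k}\delta_jp_j\Big)\Big(\sum_{j\ne k}x_j^{1/2}p_j\Big)\ge0$$
for all $k$, all $p$ and all positive $(x_j)_{j\ne k}$. If $\rho>0$, coordinate vectors $p$ give $\delta_j\ge0$, and hence $\delta=0$.

Finally, let $\rho\ne0$ and $d\ge3$. A product of two non-zero linear forms is semidefinite only if the forms are proportional. A fixed non-zero vector $(\delta_j)_{j\ne k}$ cannot be proportional to every $(x_j^{1/2})_{j\ne k}$. Hence again $\delta=0$. $\square$
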